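# RESOLUTION LIMITS FOR THE WHITE NOISE APPROXIMATION TO NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian regression and white noise are not asymptotically equivalent over a Hölder ball of exponent $\alpha<\min(1,d/2)$ on $[0,1]^d$. We ask how finely a bounded loss must depend on the regression function, in supremum norm, before the two minimax risks can differ. Put $a=\alpha/d$. For a lattice design the critical resolution is $n^{-a}$. For a uniform random design and $a\le(\sqrt2-1)/2$, it is $n^{-a(1+2a)/(1+2a+2a^2)}$ up to a logarithmic factor. For all $a<1/4$ it exceeds $n^{-a}$ by a power of $n$. Multiplying the white-noise sample size by any constant greater than one reduces it to $(\log n/n)^a$. When $d=1$, $\alpha\le1$ and only the order of the uniform design points is observed, the critical resolution is $n^{-\alpha/2}$.

*Key words and phrases.* Comparison of experiments, minimax risk, random design, concomitants.

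**Introduction.** The main result below locates the scale at which random design regression ceases to behave like white noise when the regression function is rough. The scale is coarser, by a power of $n$, than the error of interpolating between design points.

The question comes from two remarks of Brown and Low (1996). Their Remark 4.6 shows that equivalence fails at Hölder exponents $\alpha\le1/2$. Their Remark 5.3 shows that it fails if the design points are discarded and only their order is kept. Both remarks add that the experiments remain "equally useful" for many purposes, and the second suggests that this is so whenever the rate of convergence is slower than $\sqrt n$. Neither remark establishes where those purposes end.

Say that a loss has *resolution* $r$ if it takes values in $[0,1]$ and changes by at most $\|f-g\|_\infty/r$ when the parameter $f$ is replaced by $g$. We determine the resolutions at which the minimax risks agree asymptotically for all such losses. Throughout, the errors are standard normal, the design is uniform and the parameter space is a fixed Hölder ball. Write
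$$
a=\frac{\alpha}{d},\qquad \gamma=\frac{a(1+2a)}{1+2a+2a^2}.
$$
The results are as follows, with $\alpha<\min(1,d/2)$ in the first three.

1. For a lattice design the risks agree if and only if $r_n\gg n^{-a}$.
2. For a random design they agree if $r_n\gg(\log n/n)^\gamma$. If $a\le(\sqrt2-1)/2$ and $r_n\ll n^{-\gamma}$, there are losses whose minimax risk tends to zero in regression and to one in white noise. This range contains every $\alpha<1$ when $d\ge5$.
3. If the white-noise sample size is multiplied by any fixed $\lambda>1$, the threshold for a random design becomes $(\log n/n)^a$.
4. If $d=1$, $0<\alpha\le1$ and only the order of the design is observed, the risks agree with those for the full data, or for white noise, if and only if $r_n\gg n^{-\alpha/2}$. In this sense the $\sqrt n$ rule holds at $\alpha=1$ and fails for every $\alpha<1$.

The exponent in item 2 is not determined here for $(\sqrt2-1)/2<a<1/2$; see Remark 5.1.

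Earlier work mostly treats either all bounded losses or one particular loss. Equivalence above smoothness $d/2$ is developed in Brown, Cai, Low and Zhang (2002), Carter (2006) and Reiß (2008). The closest negative results are those of Efromovich and Samarov (1996) and Brown and Zhang (1998). See also Kroll (2025) and, for the order of the Le Cam distance in density estimation, Ray and Schmidt-Hieber (2018). These papers impose no continuity on the loss. Particular minimax problems are transferred between the models by Low (1992) and Donoho and Johnstone (1999). Comparison over a restricted family of decision problems is a classical idea [Torgersen (1991)]. The lower bound in item 1 is essentially Brown and Low's example. I know of no earlier form of the thresholds in items 2–4.

Part 1 defines the experiments and collects the tools. Part 2 treats the three kinds of design in turn.

## Part 1. Background.

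**1. Nonparametric regression.** Let $I=[0,1]^d$, $0<\alpha\le1$, $B>0$ and
$$
\Theta=\{f:\ \|f\|_\infty\le B,\ |f(x)-f(y)|\le B|x-y|^\alpha\text{ for }x,y\in I\}.
$$
The responses are $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$, with independent $N(0,1)$ errors. There are three experiments.

- In $\mathcal D_n$, $n=m^d$ and the design is $\{1,\dots,m\}^d/(m+1)$.
- In $\mathcal R_n$, the $X_i$ are independent and uniform on $I$, and the pairs $(X_i,Y_i)$ are observed.
- In $\mathcal C_n$, $d=1$ and one observes only the responses of $\mathcal R_n$, listed in increasing order of the $X_i$.

Positive constants $c,C$ depend only on $\alpha,d,B$ unless otherwise indicated. Inequalities are asserted for large $n$.

The *core* of a cube is the concentric cube with half the side. Fix a Lipschitz function $\varphi:I\to[0,1]$ which vanishes on the boundary and equals one on the core. Let $\varphi_Q$ be its copy on a cube $Q$, extended by zero. For nonoverlapping cubes $Q_j$ of volume $v$,
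$$
\sum_j c_j\varphi_{Q_j}\in\tfrac12\Theta\quad\text{if}\quad\max_j|c_j|\le cv^a, \tag{1.1}
$$
because the increments of the sum are at most $C\max|c_j|\min(1,|x-y|v^{-1/d})$. The same holds for any other fixed Lipschitz function vanishing on the boundary.

**2. White noise.** In $\mathcal W_n$ one observes $dZ=f\,dx+n^{-1/2}dW$ on $I$, where $dW$ is standard white noise and $n$ need not be an integer. Two standard operations will be used.

First, an observation of $g$ in centered Gaussian noise with known covariance operator at most $n^{-1}\mathrm{Id}$ can be *completed* to $\mathcal W_n$ with drift $g$ by adding independent noise [compare Carter (2006)]. Likewise, a Gaussian vector with known covariance at most $\mathrm{Id}$ can be completed to one with covariance $\mathrm{Id}$.

Second, for $0<\eta<1$ and an independent copy $W'$ of $W$, the processes
$$
Z^1=Z+\sqrt{\frac{\eta}{(1-\eta)n}}\,W',\qquad Z^2=Z-\sqrt{\frac{1-\eta}{\eta n}}\,W' \tag{2.1}
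$$
are independent observations from $\mathcal W_{(1-\eta)n}$ and $\mathcal W_{\eta n}$.

Extend functions from $I$ to $\mathbb R^d$ by repeated reflection. If the law of a random vector $\xi$ is invariant under changes of sign of its coordinates, put $SF(x)=EF(x+\xi)$. Then $S$ is a contraction of $L^2(I)$ and of $L^\infty(I)$, and
$$
S\Theta\subset\Theta,\qquad \|Sf-f\|_\infty\le B\,E\min(|\xi|,\sqrt d)^\alpha\quad(f\in\Theta). \tag{2.2}
$$
Our constructions must produce drifts in $\Theta$ itself, with no increase in $B$. A heavy-tailed $\xi$ achieves this.

LEMMA 2.1. *Let $\alpha,\beta\in(0,1)$ and $h>0$. Suppose $F$ is measurable, $|F|\le B$ and*
$$
|F(x)-F(y)|\le Bt^\alpha\{1+(h/t)^\beta\}\quad\text{whenever }t\ge\max(h,|x-y|). \tag{2.3}
$$
*Let $\xi$ have density $k(z)\propto(H+|z|)^{-d-\beta}$, where $H=Ah$. If $A=A(\alpha,\beta,d)$ is large enough, then $SF\in\Theta$.*

PROOF. Reflection preserves (2.3). Since $|F(x+z)-F(x)|\le2B(H+|z|)^\alpha$,
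$$
|\nabla SF(x)|\le\int|\nabla k(z)|\,|F(x+z)-F(x)|\,dz\le C_\beta BH^{\alpha-1}.
$$
This gives the required bound when $t=|x-y|\le c_0H$, for some $c_0$ independent of $A$.

Let $t>c_0H$ and take $A\ge1/c_0$. We use Mineka's coupling [see Lindvall (1992)]. Put $v=y-x$, $m(z)=\frac12\min\{k(z),k(z+v)\}$ and $p=\int m$. Let $(\xi,\xi')$ equal $(z+v,z)$ with subdensity $m(z)$, equal $(z,z+v)$ with subdensity $m(z)$, and equal $(z,z)$ with subdensity $k(z)-m(z)-m(z-v)$. Both marginals have density $k$. The distance between $x+\xi$ and $y+\xi'$ is $0$, $2t$ or $t$, with probabilities $p$, $p$ and $1-2p$. Therefore
$$
|SF(x)-SF(y)|\le Bt^\alpha\{1+(h/t)^\beta\}\{1-(2-2^\alpha)p\}.
$$
Replacing $|z|$ by $|z|+t$ in the formula for $k$ gives
$$
2p\ge\Big(\frac H{H+t}\Big)^\beta\ge\Big(\frac A{1+1/c_0}\Big)^\beta\Big(\frac ht\Big)^\beta .
$$
For large $A$ the product of the two factors in braces is at most one. $\square$

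LEMMA 2.2. *Let $\alpha<\beta<1$ and fix design points $x_1,\dots,x_n$. Suppose a Markov kernel assigns to each $x\in I$ a random index $i(x)$, which is uniform on $\{1,\dots,n\}$ when $x$ is uniform on $I$. Suppose also that*
$$
P(|x_{i(x)}-x|>t)\le(h/t)^\beta\qquad(x\in I,\ t>0). \tag{2.4}
$$
*Then the responses can be converted into an observation from $\mathcal W_n$ with a drift $g\in\Theta$ such that $\|g-f\|_\infty\le C_\beta h^\alpha$.*

PROOF. Consider the function $x\mapsto\sum_iP(i(x)=i)Y_i$. By Jensen's inequality this linear map from $\mathbb R^n$ to $L^2$ has norm at most $n^{-1/2}$. Its mean is $F(x)=Ef(x_{i(x)})$, and (2.4) gives $\|F-f\|_\infty\le C_\beta h^\alpha$.

Write $D_x=|x_{i(x)}-x|$. By concavity,
$$
(t+D_x+D_y)^\alpha\le t^\alpha+\min(t^{\alpha-1}D_x,D_x^\alpha)+\min(t^{\alpha-1}D_y,D_y^\alpha).
$$
By (2.4), each minimum has expectation at most $C_\beta h^\beta t^{\alpha-\beta}$. Thus $F$ satisfies (2.3) with a constant multiple of $h$. Apply the operator $S$ of Lemma 2.1 and complete the noise. The drift is $g=SF\in\Theta$, and (2.2) gives the error bound. $\square$

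**3. Statistical comparison at a given resolution.** Let $\mathcal L_r$ be the family of losses $L:\Theta\times\mathcal A\to[0,1]$, on arbitrary measurable action spaces, such that
$$
|L(f,z)-L(g,z)|\le\|f-g\|_\infty/r .
$$
Write $R^*(\mathcal E,L)$ for the minimax risk over $\Theta$ in the experiment $\mathcal E$, with randomized procedures allowed. Define
$$
\delta_r(\mathcal E,\mathcal F)=\sup_{L\in\mathcal L_r}\{R^*(\mathcal E,L)-R^*(\mathcal F,L)\},\qquad
\Delta_r(\mathcal E,\mathcal F)=\max\{\delta_r(\mathcal E,\mathcal F),\delta_r(\mathcal F,\mathcal E)\}.
$$
These quantities satisfy the triangle inequality and are bounded by the Le Cam distance. Multiplying a loss by $r/r'$ shows that
$$
(r/r')\,\delta_r\le\delta_{r'}\le\delta_r\qquad(r\le r'). \tag{3.1}
$$

LEMMA 3.1. *Let $\mathcal F=\{Q_f\}$. Suppose there is one randomization of the data of $\mathcal E$ with the following property. For each $f$, its law is within total variation $\epsilon$ of a mixture $EQ_g$, where $g$ is a random element of $\Theta$ and $E\|g-f\|_\infty\le\rho$. Then $\delta_r(\mathcal E,\mathcal F)\le\epsilon+\rho/r$.*

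PROOF. Apply a procedure for $\mathcal F$, with risk function $R$, to the randomized data. The resulting risk at $f$ is at most $\epsilon+\rho/r+ER(g)$. $\square$

LEMMA 3.2. *Let $\Theta_0\subset\Theta$ be finite and $2r$-separated in supremum norm, and let $\ell:\Theta_0\times\mathcal A\to\{0,1\}$. Suppose the minimax risk of $\ell$ in $\mathcal E$ is at least $p_1$. Suppose a procedure $\hat z$ in $\mathcal F$ satisfies $E_g\ell(f,\hat z)\le p_0$ whenever $f\in\Theta_0$, $g\in\Theta$ and $\|g-f\|_\infty\le r$. Then $\delta_r(\mathcal E,\mathcal F)\ge p_1-p_0$.*

PROOF. The loss $L(g,z)=\max_{f\in\Theta_0}\ell(f,z)(1-\|g-f\|_\infty/r)_+$ belongs to $\mathcal L_r$ and agrees with $\ell$ on $\Theta_0$. For each $g$, at most one $f$ contributes to the maximum. $\square$

## Part 2. Resolution bounds.

**4. Deterministic $X$.** For the lattice, the critical resolution is the interpolation error.

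THEOREM 4.1. *Let $\alpha<1$ and $a\le1/2$. Then $\Delta_{r_n}(\mathcal D_n,\mathcal W_n)\to0$ if and only if $r_nn^a\to\infty$.*

PROOF. Partition $I$ into $n$ congruent cubes $Q_i$, labeled so that $Q_i$ contains the design point $x_i$. Lemma 2.2 applies with $i(x)=i$ on $Q_i$ and $h=\sqrt d/m$. Hence $\delta_r(\mathcal D_n,\mathcal W_n)\le Cn^{-a}/r$.

In the other direction, the variables $\frac m{m+1}\,n\int_{Q_i}dZ$ are independent, with variances less than one. Their means $b_i$ satisfy $|b_i-b_j|\le B|x_i-x_j|^\alpha$. The function
$$
g(x)=\min\{B,\ \min_i(b_i+B|x-x_i|^\alpha)\}
$$
belongs to $\Theta$, interpolates the $b_i$ and is within $Cn^{-a}$ of $f$. Completion and Lemma 3.1 give $\delta_r(\mathcal W_n,\mathcal D_n)\le Cn^{-a}/r$.

For necessity we follow Remark 4.6 of Brown and Low (1996). The functions $f_0=0$ and $f_1=B\min_i|x-x_i|^\alpha$ cannot be distinguished in $\mathcal D_n$. Put $4r=\int f_1\asymp n^{-a}$. The test which compares $\int dZ$ with $2r$ has error at most $\Phi(-r\sqrt n)$ on the $r$-neighborhoods of $f_0$ and $f_1$. By Lemma 3.2, $\delta_r(\mathcal D_n,\mathcal W_n)\ge\frac12-\Phi(-r\sqrt n)\ge c$. Now use (3.1). $\square$

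**5. Random $X$.** We first give three constructions. The two theorems which follow show how far they can be improved.

THEOREM 5.1. *Let $\alpha<1$ and fix $\lambda>1$. For all $r>0$,*
$$
\delta_r(\mathcal W_n,\mathcal R_n)\le Cr^{-1}(\log n/n)^\gamma+1/n, \tag{5.1}
$$
$$
\delta_r(\mathcal W_{\lambda n},\mathcal R_n)\le C_\lambda r^{-1}(\log n/n)^a+1/n. \tag{5.2}
$$
*If also $a<1/2$, then*
$$
\delta_r(\mathcal R_n,\mathcal W_n)\le Cr^{-1}(\log n/n)^a+1/n. \tag{5.3}
$$

PROOF. Fix $\beta\in(\alpha,1)$ and an integer $b$. Let $e_l$, $l\in\{0,1,\dots\}^d$, be the orthonormal cosine basis of $L^2(I)$, and define
$$
Se_l=s_le_l,\qquad s_l=\prod_{j=1}^d\{1-(l_j/b)^\beta\}_+ .
$$
By Pólya's criterion, $(1-|t|^\beta)_+$ is a characteristic function. Its law has tails $O(t^{-\beta})$ by the usual truncation inequality. Hence $S$ is an operator of the kind in (2.2), and $\|Sf-f\|_\infty\le Cb^{-\alpha}$.

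Let $b^{-d}\le\eta\le1/2$. We claim that if $n\eta\ge C_1b^d\log n$, with $C_1$ large, then with probability at least $1-1/n$ a uniform sample satisfies
$$
n^{-1}\sum_i(SF)^2(X_i)\le(1+\eta)\|F\|_2^2\quad\text{for all }F\in L^2(I). \tag{5.4}
$$
Let $w(x)$ be the vector with coordinates $s_le_l(x)(1+\eta-s_l^2)^{-1/2}$, $|l|_\infty<b$. Since $1-s_l^2\ge(|l|_\infty/b)^\beta$,
$$
|w(x)|^2\le2^d\Big\{\eta^{-1}+\sum_{0<|l|_\infty<b}(b/|l|_\infty)^\beta\Big\}\le Cb^d=:\Gamma,\qquad Eww^T\le\eta^{-1}\mathrm{Id}.
$$
The matrix Bernstein inequality [Tropp (2012), Theorem 1.4] states that, for independent centered symmetric $D\times D$ matrices $H_i\le\Gamma\,\mathrm{Id}$,
$$
P\Big(\lambda_{\max}\big(\textstyle\sum H_i\big)\ge t\Big)\le D\exp\Big\{-\frac{t^2/2}{\|\sum EH_i^2\|+\Gamma t/3}\Big\}.
$$
Take $H_i=w(X_i)w(X_i)^T-Eww^T$ and $t=n$. Then $\|\sum EH_i^2\|\le n\Gamma/\eta$, and the bound is at most $b^d\exp(-n\eta/3\Gamma)\le1/n$. Outside this event, $n^{-1}\sum w(X_i)w(X_i)^T\le Eww^T+\mathrm{Id}$. Multiplying on both sides by the diagonal matrix with entries $(1+\eta-s_l^2)^{1/2}$ gives (5.4).

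Write $SZ=\sum_ls_le_l\int e_l\,dZ$. For (5.2), take $\eta=\min(\lambda-1,1/2)$ and the largest admissible $b$, so that $b^d\asymp n/\log n$. Draw the $X_i$ independently of $Z$. On (5.4), the vector $(SZ(X_i))_i$ has covariance at most $\mathrm{Id}$. It can therefore be completed to a regression sample for $g=Sf$, and Lemma 3.1 applies.

For (5.1), take $b^d\asymp(n/\log n)^{\gamma/a}$ and $\eta=C_1b^d\log n/n$. These are admissible because $1/2<\gamma/a<1$. Split $Z$ as in (2.1). From $Z^2$ form a histogram estimate and replace it by a nearest member of a fine finite net of $\Theta$. The usual bias and maximal noise bounds give an estimate $\tilde f\in\Theta$ with
$$
E\|\tilde f-f\|_\infty\le C\{\log n/(\eta n)\}^{a/(1+2a)}.
$$
Given $\tilde f$ and a design satisfying (5.4), the vector with coordinates $(1-\eta)SZ^1(X_i)+\eta\tilde f(X_i)$ has covariance at most $(1-\eta^2)\mathrm{Id}$. Complete it to a regression sample for
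$$
g=(1-\eta)Sf+\eta\tilde f .
$$
This function lies in $\Theta$ and is independent of the design. Moreover,
$$
E\|g-f\|_\infty\le Cb^{-\alpha}+C\eta\{\log n/(\eta n)\}^{a/(1+2a)}\le C(\log n/n)^\gamma .
$$

For (5.3) we use a dyadic transport, in the spirit of Ajtai, Komlós and Tusnády (1984). Let $p_j$ be the histogram density of the design on the dyadic cubes of side $2^{-j}$. Put $\eta_j=C_2(2^{jd}\log n/n)^{1/2}$, and let $J$ be the last index with $\eta_J\le1/4$. For large $C_2$, Bernstein's inequality gives $|p_j-1|\le\eta_j$ for all $j\le J$, with probability at least $1-1/n$.

On this event, move a point $x$ in $J$ steps. At step $j$ it stays in place with probability $1-3\eta_j$. Otherwise it is redrawn within its current cube of level $j-1$, with density proportional to $p_j-(1-3\eta_j)p_{j-1}\ge0$. If $x$ is uniform, the density after step $j$ is $p_j$. Finally, choose uniformly among the design points in the current cube of level $J$. The resulting index is uniform.

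For every $x$ and $j\le J$, the probability of leaving the original cube of level $j$ is at most $\sum_{i\le j}3\eta_i\le C\eta_j$. Thus (2.4) holds with $h=C(\log n/n)^{1/d}$ and any fixed $\beta\in(\alpha,\min(1,d/2))$. Lemmas 2.2 and 3.1 finish the proof. $\square$

The weaker exponent in (5.1) is caused by the factor $1+\eta$ in (5.4). Random sampling lets fine oscillations leak into coarse averages, and reproducing this leakage from white noise adds variance. The next theorem shows that no procedure, linear or not, avoids the cost.

THEOREM 5.2. *Let $\alpha<1$ and $a<1/4$. Put $a_0=(\sqrt2-1)/2$ and*
$$
\gamma_*=\gamma\quad\text{if }a\le a_0,\qquad \gamma_*=\frac{a(1-2a)}{1-a-4a^2}\quad\text{if }a>a_0 .
$$
*Then $\gamma_*<a$, and $\delta_{r_n}(\mathcal W_n,\mathcal R_n)\to1$ whenever $r_n=o(n^{-\gamma_*})$.*

PROOF. *Step 1: Scales.* Define
$$
(x,y)=\frac{(1+2a,\ 1)}{1+2a+2a^2}\quad(a\le a_0),\qquad (x,y)=\frac{(1-2a,\ 2a)}{1-a-4a^2}\quad(a>a_0),
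$$
and $e=1-x$. Then $\gamma_*=ax$ and $0<y<x<1$. Substitution, with $4a_0^2+4a_0=1$, gives
$$
\begin{gathered}
e=a(x-y),\qquad 2ax+y-1\ge e,\qquad e+y/2\ge2ax,\\
y>2ax,\qquad e<\min(2ay,1/3).
\end{gathered} \tag{5.5}
$$
Choose $d$th powers of integers $M$ and $k$ with $M\sim n^y$ and $K=kM\sim n^x$. For a small constant $c_1$ and a constant $\kappa\in(0,1/4]$, put
$$
T=c_1M^{-a},\qquad \tau=c_1K^{-a},\qquad r=\kappa\tau,\qquad J=\lfloor T/r\rfloor,
$$
$$
h=2r\sqrt{n/M},\qquad s=\tau\sqrt{n/K},\qquad \epsilon=h^2+1/J,\qquad \sigma^2=1+(hJ)^{-2}.
$$
By (5.5), $h$ and $s$ tend to zero and $c\kappa n^{-e}\le\epsilon\le C\kappa n^{-e}$. Also
$$
M^{-1/2}\le Cs^2,\qquad \epsilon s^2\le C\kappa\tau^2, \tag{5.6}
$$
with $C$ independent of $\kappa$. Since $(hJ)^{-2}\asymp M/(nT^2)$ and $\sqrt n\,\tau T\ge\sqrt n\,\tau^2\to\infty$, (5.5) further gives
$$
\sigma^2/M=o(\tau^2),\qquad \sigma^2/\sqrt M+\tau+T^2+n^{-1/3}=o(\epsilon). \tag{5.7}
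$$

*Step 2: Parameters and prior.* Partition $I$ into $M$ congruent cubes $Q_u$, and let $p_u=\varphi_{Q_u}/\|\varphi_{Q_u}\|_2$. Partition the core of $Q_u$ into $k$ congruent cubes. On the $j$th of these, let $q_{uj}$ be a copy, normalized in $L^2$, of a fixed Lipschitz function with integral zero and boundary values zero. The $p_u$ and $q_{uj}$ are orthonormal. Let $\Theta_0$ consist of the functions
$$
f=n^{-1/2}\Big(\sum_u\mu_up_u+s\sum_{u,j}\theta_{uj}q_{uj}\Big),\qquad \mu_u\in\{h,2h,\dots,(J-1)h\},\quad\theta_{uj}=\pm1 .
$$
For small $c_1$, (1.1) gives $\Theta_0\subset\Theta$. The bounds $\|p_u\|_1\le M^{-1/2}$ and $\|q_{uj}\|_1\le K^{-1/2}$ show that $\Theta_0$ is $2r$-separated.

Under the prior all coordinates are independent, the signs are symmetric, and
$$
P(\mu_u=ih)=\pi_i\propto\{i(J-i)\}^{4+1/e}.
$$
Put $\pi_0=0$ and define the discrete score $\psi_u=(\pi_{i-1}/\pi_i-1)/h$ when $\mu_u=ih$. Because $|\pi_{i-1}/\pi_i-1|\le C/\min(i,J-i)$, we have
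$$
E\psi_u^4\le C(hJ)^{-4},\qquad\text{and also}\qquad \pi_{J-1}\le C/n\le h^4. \tag{5.8}
$$

*Step 3: The decision problem.* For vectors indexed by $u$, write $\langle w,w'\rangle=M^{-1}\sum_uw_uw'_u$ and $|w|^2=\langle w,w\rangle$. A bar denotes an average over all $K$ pairs $(u,j)$. An action is a collection of real numbers $U_u$ and $v_{uj}$. Set
$$
R_u=U_u-\mu_u-\psi_u,\qquad A_u=k^{-1/2}\sum_jv_{uj}\theta_{uj}.
$$
Fix $\Lambda\ge4$. The action *succeeds* if all of the following hold:
$$
\begin{aligned}
&\text{(i)}\ \ \overline{v^4}\le\Lambda, &\qquad&\text{(ii)}\ \ |R|^2\le1+|\psi|^2+\Lambda\epsilon,\\
&\text{(iii)}\ \ |A|^2\le\overline{v^2}+\Lambda M^{-1/2}, &&\text{(iv)}\ \ \langle R,A\rangle\ge\tau/2 .
\end{aligned}
$$
Call $f$ *regular* if $|\psi|^2\le\Lambda(hJ)^{-2}$. By (5.8), this has prior probability at least $1-C/\Lambda$. Let $\ell=1$ if $f$ is regular and the action does not succeed, and let $\ell=0$ otherwise.

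*Step 4: Regression succeeds.* Fix a regular $f$, and let the true function $g$ satisfy $\|g-f\|_\infty\le r$. Use a Poisson number of the observations, with mean $n_0=n-n^{2/3}$. This number exceeds $n$ with probability $o(1)$, so we may compute as for a Poisson sample. Take
$$
U_u=\frac{\sqrt n}{n_0}\sum_ip_u(X_i)Y_i,\qquad v_{uj}=n_0^{-1/2}\sum_iq_{uj}(X_i).
$$
Different cubes $Q_u$ give independent variables. The $v_{uj}$ are independent, with mean zero, variance one and fourth moment at most $3+CK/n$. By the inequalities of Markov and Chebyshev, (i) and (iii) hold with probability at least $1-C/\Lambda$.

Next, $U_u=\mu_u+b_u+\zeta_u$, where $b_u$ is a constant with $|b_u|\le h/2$, $E\zeta_u=0$ and $E\zeta_u^4\le C$. Since $\|g\|_\infty\le CT$, (5.7) gives
$$
E\zeta_u^2=\frac n{n_0}\int p_u^2(1+g^2)=1+o(\epsilon).
$$
Hence
$$
E|R|^2-1-|\psi|^2\le h^2/4+h|\psi|+o(\epsilon)\le\sqrt\Lambda\,\epsilon+o(\epsilon).
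$$
Let $q_u=k^{-1/2}\sum_j\theta_{uj}q_{uj}$. On its support, $p_u$ is a constant not less than $\sqrt M$. Also $\int fq_u=\tau M^{-1/2}$ and $\|q_u\|_1\le M^{-1/2}$. Consequently
$$
ER_uA_u=\operatorname{Cov}(U_u,A_u)=\sqrt{n/n_0}\int p_u\,g\,q_u\ge\tau-r\ge3\tau/4 .
$$
The variances of $|R|^2$ and $\langle R,A\rangle$ are at most $C\Lambda\sigma^2/M$, which is $o(\tau^2)$ and $o(\epsilon^2)$. Thus (ii) and (iv) hold with probability tending to one. Uniformly in $f$ and $g$, the risk is at most $C/\Lambda+o(1)$.

*Step 5: White noise fails.* On $\Theta_0$, sufficient statistics are
$$
Z_u=\mu_u+\xi_u,\qquad Z_{uj}=s\theta_{uj}+\xi_{uj},
$$
with independent standard normal errors. Consider any procedure. We may assume that it always satisfies (i). Let $\mathcal G$ be generated by the data and the randomization. Given $\mathcal G$, the action is fixed and all $\mu_u,\theta_{uj}$ are independent. Below, probabilities include the prior. The symbols $O_P$ and $o_P$ are uniform over procedures, and the constants in $O_P$ may depend on $\Lambda$ but not on $\kappa$.

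Decompose
$$
\xi_u-\psi_u=m_u+N_u,\qquad A_u=\tilde A_u+N'_u,
$$
where $m_u$ and $\tilde A_u$ are the conditional expectations given $\mathcal G$. To bound $m_u$ we shift the index in Bayes' formula, a device familiar from the bound of Bobrovsky and Zakai (1976). It gives
$$
E(1+h\psi_u\mid Z_u)=E\big(e^{h\xi_u-h^2/2}\,1\{\mu_u<(J-1)h\}\mid Z_u\big).
$$
By Jensen's inequality and (5.8),
$$
Em_u^2\le2E\Big(\xi_u-\frac{e^{h\xi_u-h^2/2}-1}h\Big)^2+\frac{2e^{h^2}\pi_{J-1}}{h^2}\le Ch^2 .
$$
So $|m|=O_P(\sqrt\epsilon)$.

Let $V_u$ and $V'_u$ be the conditional variances of $N_u$ and $N'_u$. By (5.8), $|V|=O_P(\sigma^2)$, and by (i), $|V'|\le\sqrt\Lambda$. For a $\mathcal G$-measurable vector $w$,
$$
E(\langle w,N\rangle^2\mid\mathcal G)\le M^{-1}|w|^2\max_uV_u\le M^{-1/2}|w|^2|V|,
$$
and similarly for $N'$. Conditional independence gives $E(\langle N,N'\rangle^2\mid\mathcal G)\le|V||V'|/M$. In view of (5.6) and (5.7),
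$$
\langle w,N\rangle=|w|\,o_P(\sqrt\epsilon),\qquad\langle w,N'\rangle=|w|\,O_P(s),\qquad\langle N,N'\rangle=o_P(\tau). \tag{5.9}
$$

The posterior mean of $\theta_{uj}$ is $\tilde\theta_{uj}=\tanh(sZ_{uj})$, and $E\tilde\theta_{uj}^4\le Cs^4$. Given $\mathcal G$, the variable $|N'|^2$ has mean $\overline{v^2}-\overline{v^2\tilde\theta^2}$ and variance at most $C\Lambda/M$. By (i), the Cauchy–Schwarz inequality and (5.6),
$$
|N'|^2=\overline{v^2}+O_P(s^2). \tag{5.10}
$$

Put $G_u=U_u-Z_u$, so that $R=G+m+N$. Then
$$
\begin{aligned}
|R|^2-1-|\psi|^2&=|G|^2+2\langle G,m+N\rangle+M^{-1}\sum_u(\xi_u^2-1-2\xi_u\psi_u)\\
&=|G|^2+|G|\,O_P(\sqrt\epsilon)+o_P(\epsilon).
\end{aligned}
$$
Hence $|G|=O_P(\sqrt\epsilon)$ on the event (ii). Similarly, (5.9) and (5.10) give
$$
|A|^2-\overline{v^2}=|\tilde A|^2+|\tilde A|\,O_P(s)+O_P(s^2),
$$
so that $|\tilde A|=O_P(s)$ on the event (iii). When both events occur,
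$$
\begin{aligned}
\langle R,A\rangle&=\langle G+m,\tilde A\rangle+\langle G+m,N'\rangle+\langle\tilde A,N\rangle+\langle N,N'\rangle\\
&=O_P(s\sqrt\epsilon)+o_P(\tau)=O_P(\sqrt\kappa\,\tau)+o_P(\tau).
\end{aligned}
$$
For fixed $\Lambda$, we can therefore choose $\kappa$ so small that (ii)–(iv) hold together with probability at most $1/\Lambda+o(1)$. The Bayes risk is then at least $1-C/\Lambda-o(1)$.

Lemma 3.2 now gives $\liminf\delta_{\kappa\tau}(\mathcal W_n,\mathcal R_n)\ge1-C/\Lambda$. Since $\tau\asymp n^{-\gamma_*}$ and $\Lambda$ is arbitrary, (3.1) completes the proof. $\square$

By (5.2), a fixed proportion of extra white-noise information removes this obstruction. The next one survives any fixed proportion. Like the example of Brown and Zhang (1998), it exploits the uneven occupation of small cells.

THEOREM 5.3. *Let $\alpha<1$, $a<1/2$ and $\lambda\ge1$. There is $c_\lambda>0$ such that $\delta_{r_n}(\mathcal W_{\lambda n},\mathcal R_n)\to1$ whenever $r_n\le c_\lambda(\log n/n)^a$.*

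PROOF. Partition $I$ into $K$ congruent cubes $Q_j$ with $\nu=n/K\sim\kappa\log n$, where $\kappa$ is chosen below. Put $\tau=cK^{-a}$ and $r=\tau/2$. Let $\Theta_0$ consist of the functions $\tau\sum\theta_j\varphi_{Q_j}$, $\theta_j=\pm1$. Set $u=2\tau(\lambda\nu\log n)^{1/2}$, which tends to zero. An action $z\in\{-1,0,1\}^K$ has loss zero if
$$
V=\sum_j(z_j\theta_j-2u|z_j|)\ge u^{-1}\log n,
$$
and loss one otherwise.

In $\mathcal W_{\lambda n}$ the sufficient statistics are $Z_j\sim N(s\theta_j,1)$, with $s\le\tau\sqrt{\lambda\nu}$. With probability tending to one, $\max|Z_j|\le2\sqrt{\log n}$. On this event the posterior means under the uniform prior are at most $u$ in absolute value. Since $\cosh u+u\sinh u\le e^{2u^2}$, the posterior expectation of $e^{uV}$ is then at most one for every action. By Markov's inequality the Bayes risk tends to one.

In $\mathcal R_n$ use a Poisson number of observations, with mean $n/2$. Put $c_0=(1-2a)/4$ and $q=\lceil256\lambda\nu/c_0\rceil$. If the core of $Q_j$ contains at least $q$ points, let $U_j$ be the sum of the first $q$ responses there, divided by $\sqrt q$. If also $|U_j|\ge\sqrt{c_0\log n}$, take $z_j=\operatorname{sign}U_j$. In all other cases take $z_j=0$.

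Suppose the true function is within $r$ of the member of $\Theta_0$ indexed by $\theta$. Given the design, $\theta_jU_j$ is normal with variance one and mean $m_j\ge\tau\sqrt q/2$. Given also $|U_j|$, a nonzero $z_j\theta_j$ has mean
$$
\tanh(m_j|U_j|)\ge\tanh4u\ge3u .
$$
The core contains at least $q$ points with probability at least $e^{-C_\lambda\nu}$, which exceeds $n^{-c_0}$ if $\kappa$ is small. The condition on $|U_j|$ has conditional probability at least $n^{-c_0}$. Thus $N=E\sum|z_j|\ge Kn^{-2c_0}$, and $u^2N/\log n\to\infty$. The cubes are independent, so $EV\ge uN$ and $\operatorname{Var}V\le4N$. By Chebyshev's inequality the risk tends to zero uniformly. Apply Lemma 3.2 and (3.1). $\square$

REMARK 5.1. For $a\le a_0$, Theorems 5.1 and 5.2 place the critical resolution between $n^{-\gamma}$ and $(\log n/n)^\gamma$. For example, when $d=1$ and $\alpha=1/5$ the exponent is $7/37$, compared with $1/5$ for the lattice. I have not removed the logarithmic gap. For $a_0<a<1/4$ the exponent is shown only to lie in $[\gamma,\gamma_*]$, and for $1/4\le a<1/2$ only in $[\gamma,a]$.

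REMARK 5.2. The estimation exponent $a/(1+2a)$ is smaller than $\gamma$. Bounded Lipschitz functions of the normalized $L^p$ error therefore lie above the threshold, as Brown and Low's Remark 4.6 would lead one to expect. The losses used in the lower bounds were built to separate the experiments, and are not proposed as practical criteria.

**6. Random $X$ observed only through its order.** This is the experiment of Brown and Low's Remark 5.3.

THEOREM 6.1. *Let $d=1$ and $0<\alpha\le1$, and let $\mathcal F_n$ be either $\mathcal W_n$ or $\mathcal R_n$. Then $\Delta_{r_n}(\mathcal C_n,\mathcal F_n)\to0$ if and only if $r_nn^{\alpha/2}\to\infty$.*

PROOF. *Sufficiency.* Clearly $\delta_r(\mathcal R_n,\mathcal C_n)=0$. For $\alpha<1$, (5.1) gives $\delta_{r_n}(\mathcal W_n,\mathcal R_n)\to0$, because $\gamma>\alpha/2$. For $\alpha=1$, run the proof of (5.1) with the tuning for exponent $9/10$, keeping $\tilde f$ in the present $\Theta$. The corresponding $\gamma$ exceeds $1/2$, so the conclusion is the same. By the triangle inequality, it remains to show that $\delta_{r_n}(\mathcal C_n,\mathcal W_n)\to0$.

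Let $G(x)=X_{(\lceil nx\rceil)}$, with $G(0)=X_{(1)}$. Given the design, the step function formed from the ordered responses has mean $F=f\circ G$ and covariance at most $n^{-1}\mathrm{Id}$. Also $E\|G-\mathrm{id}\|_\infty\le Cn^{-1/2}$.

Suppose $\alpha<1$, and put $h=\log n/n$. The spacing $X_{(i+j)}-X_{(i)}$ has the law of $X_{(j)}$. The binomial Bernstein inequality and a union bound show that, with probability tending to one,
$$
|G(x)-G(y)|\le t+C\sqrt{th}\quad\text{whenever }t\ge\max(h,|x-y|).
$$
Lemma 2.1 then applies with $\beta=1/2$. Smoothing and completion produce white noise with drift $g=SF\in\Theta$. Fix $\alpha'\in(\alpha/2,\min(\alpha,1/2))$. By (2.2),
$$
\|g-f\|_\infty\le B\|G-\mathrm{id}\|_\infty^\alpha+Ch^{\alpha'}.
$$
The right side has expectation $O(n^{-\alpha/2})$, and Lemma 3.1 applies.

Suppose $\alpha=1$. Choose integers $J\to\infty$ so slowly that $\eta=J^2/\sqrt n=o(\min(r_n,1))$. Let $G_J$ interpolate $G$ linearly at the multiples of $1/J$. With probability tending to one its slopes are at most $1+\eta$, and then $g=(1-\eta)f\circ G_J\in\Theta$. Moreover $E\|g-f\|_\infty=o(r_n)$. Multiply the data by $1-\eta$ and complete the noise. Given the design, the result is within total variation $B\sqrt n\,\|G-G_J\|_\infty$ of white noise with drift $g$. This tends to zero in probability, by asymptotic equicontinuity of the uniform quantile process. Again Lemma 3.1 applies.

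*Necessity.* Let $\psi$ be an increasing bijection of $[0,1]$ and let $X$ be uniform. The ordered responses for the function $f\circ\psi$ and design $X$ have the same law as those for the function $f$ and design $\psi(X)$.

For $\alpha<1$, put $v=\kappa/\sqrt n$. Let $\psi(x)=x+v$ on $[1/3,2/3]$, with $\psi$ linear on the two outer thirds. Take $f_0(x)=cv^\alpha\cos(\pi x/v)$ and $f_1=f_0\circ\psi$. Both lie in $\Theta$ for small $c$. The density of $\psi(X)$ is $1+O(v)$, so the two laws in $\mathcal C_n$ are within total variation $C\kappa$. Fix $\kappa$ so that this is at most $1/2$. Every test in $\mathcal C_n$ then has maximal error at least $1/4$.

Since $f_1=-f_0$ on the middle third, $4r:=\|f_1-f_0\|_1\asymp n^{-\alpha/2}$. Let $w=\operatorname{sign}(f_1-f_0)$. The statistics $\int w\,dZ$ and $n^{-1}\sum w(X_i)Y_i$ are unbiased for $\int wg$, with variance $O(1/n)=o(r^2)$. They distinguish the $r$-neighborhoods of $f_0$ and $f_1$ consistently. Lemma 3.2 gives $\liminf\delta_r(\mathcal C_n,\mathcal F_n)\ge1/4$.

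For $\alpha=1$, let $w(x)=\sin\pi x$, $\psi_t=\mathrm{id}+tn^{-1/2}w$, $f_0(x)=Bx/2$ and $f_1=f_0\circ\psi_1$. Under $f_1$, the ordered responses can be generated from the design $\psi_t(X)$ and the function $f_1\circ\psi_t^{-1}$. The design density and this function are, respectively,
$$
1-tn^{-1/2}w'+O(1/n)\qquad\text{and}\qquad f_0+\tfrac12B(1-t)n^{-1/2}w+O(1/n).
$$
Under the uniform design and $f_0$, the log likelihood ratio for these full data converges in law to $N(-\rho_t^2/2,\rho_t^2)$, where
$$
\rho_t^2=t^2\|w'\|_2^2+\tfrac14B^2(1-t)^2\|w\|_2^2 .
$$
So every test in $\mathcal C_n$ has maximal error at least $\Phi(-\rho_t/2)-o(1)$. Fix $t>0$ small enough that $\rho_t<\rho_0$.

Put $r=\kappa/\sqrt n$. The tests based on $\int w\,(dZ-f_0\,dx)$ and on $n^{-1}\sum w(X_i)(Y_i-f_0(X_i))$ have errors at most $\Phi(\kappa-\rho_0/2)+o(1)$ on the two $r$-neighborhoods. For small $\kappa$, Lemma 3.2 gives $\liminf\delta_r(\mathcal C_n,\mathcal F_n)>0$.

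In both cases (3.1) completes the proof. $\square$

REMARK 6.1. Cai and Brown (1999) showed that treating an ordered uniform design as equispaced gives nearly optimal $L^2$ rates above smoothness $1/2$. For $\alpha<1/2$, the functions $f_0$ and $f_1$ above are at $L^2$ distance of order $n^{-\alpha/2}$, which is larger than $n^{-\alpha/(2\alpha+1)}$. Thus no estimator based on the order alone attains the usual rate, although that rate is slower than $\sqrt n$.
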